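# Solving Penalized Pseudo-Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty method for a two-level variational inequality leads to problems with the mapping $G+\varepsilon F$. If $G$ is only pseudo-monotone, such a problem may have several isolated solutions and no Minty solution. We give a randomized algorithm that solves it to accuracy $\delta$ on a convex body, provided that both mappings are Lipschitz and can be evaluated exactly, and that $F$ is strongly monotone. The number of oracle calls and real arithmetic operations is polynomial in the dimension, in the condition number of $F$, and in the logarithms of $1/\varepsilon$, $1/\delta$ and the other scale parameters. No error bound is assumed. For quasi-monotone $G$ no such algorithm exists, even in the plane.

**Keywords:** Variational inequality, pseudo-monotone mapping, penalty method, Tikhonov regularization, oracle complexity

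## 1. Introduction

Let $Z$ be the solution set of the variational inequality with a mapping $G$ over a convex set $X$. Kalashnikov and Kalashnikova [1] proposed to solve a second inequality, with a mapping $F$ over $Z$, through the penalized problem: find $x\in X$ such that

$$(w-x)^T[G(x)+\varepsilon F(x)]\ge 0\qquad\forall w\in X. \tag{1}$$

Their existence theorem covers pseudo-monotone $G$, whereas their method assumes that $G$ is monotone. Convergence of the solutions of (1) as $\varepsilon\to0$ is now known in the pseudo-monotone case too [2, 3]. The difficulty is to compute them, because addition destroys pseudo-monotonicity. The same difficulty affects the Tikhonov and proximal point methods. Dinh and Muu [3] treat the penalized problem under an extra condition on derivatives, and Dinh, Hung and Muu [4] bypass it.

The ellipsoid method solves monotone inequalities in polynomial time [5]. Anagnostides, Farina, Sandholm and Zhang [6] extended this to Lipschitz mappings $\Phi$ having a Minty solution, that is, a point $x$ with $(w-x)^T\Phi(w)\ge0$ for all $w\in X$. Problem (1) need not have one.

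We show that (1) is nevertheless tractable on a convex body when the data are Lipschitz, $G$ is pseudo-monotone and $F$ is strongly monotone. With exact evaluations and randomization, the work is polynomial in the dimension and in the condition number of $F$, and polylogarithmic in all other parameters. Neither mapping has to be a gradient. To our knowledge, no such bound was available.

In Section 2 we replace the resolvent of $G$ by solutions over balls, and find a rule for the radius that makes successive steps contract. Section 3 computes these solutions without an error bound. The iteration does not control which value of $\varepsilon$ it ends at, so Section 4 steers it by repeated bisection. This last device is borrowed from the straddle orbits used to locate basin boundaries [7]. Section 5 shows the limits of the result.

## 2. Contraction Theorem

Write $B(y,r)$ for a closed Euclidean ball. We make the following assumptions, in which one number $H\ge2$ bounds all scale parameters.

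**(A1)** The set $X\subset R^n$ is closed and convex, is given by a separation oracle, and satisfies $B(0,1/H)\subset X\subset B(0,H)$.

**(A2)** The mappings $G,F:X\to R^n$ are $H$-Lipschitz and bounded in norm by $H$, and $\varepsilon,\delta\in[1/H,H]$. The mapping $G$ is pseudo-monotone:

$$(x-w)^TG(w)\ge0\quad\Longrightarrow\quad(x-w)^TG(x)\ge0\qquad\forall x,w\in X. \tag{2}$$

**(A3)** The mapping $F$ is strongly monotone with modulus $\mu\ge1/H$ and is $\kappa\mu$-Lipschitz, where $1\le\kappa\le H$.

By contraposition, (2) also holds with both inequalities strict. Put $\Phi=G+\varepsilon F$. The *gap* of $x\in X$ is $\max_{w\in X}(x-w)^T\Phi(x)$, and $x$ is a *$\delta$-solution* if its gap is at most $\delta$. Algorithms evaluate $G$ and $F$ exactly, use real arithmetic with square roots, and may sample uniformly from a ball.

Rescale the variable and the mappings, and replace $H$ by a fixed power of $nH$. This leaves $\kappa$ unchanged and lets us assume, until the proof of the main theorem is complete, that

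$$X\subset B(0,\tfrac12),\qquad\varepsilon=\mu=1,\qquad\delta=1/H,\qquad H\ge n.$$

The letter $K$ denotes a power of $H$ with an absolute exponent. It may change from line to line, but it does not depend on the small parameters $\theta$ and $\eta$ used below.

In this section, $Y$ is a non-empty intersection of $X$ with a closed ball, and

$$Y\cap Z=\emptyset. \tag{3}$$

Section 3 reduces (1) to a problem over such a set. A *state* is a pair $s=(y,\rho)\in R^n\times R$. It defines

$$\varphi_s(w)=\|w-y\|^2-\max\{\rho,\operatorname{dist}^2(y,Y)\},\qquad C(s)=\{w\in Y:\varphi_s(w)\le0\}.$$

**PROPOSITION 1** *The variational inequality with the mapping $G$ over $C(s)$ has a unique solution $J(s)$, and*

$$\|J(s)-J(s')\|^2\le2\max_Y|\varphi_s-\varphi_{s'}|. \tag{4}$$

*Moreover, let $x=J(y,\rho)$, let $y^+\in R^n$, and put*

$$\rho^+=\|y^+-x\|^2-\|y^+-y\|^2. \tag{5}$$

*Then $x^+=J(y^+,\rho^+)$ satisfies $\|x^+-x\|\le\|y^+-y\|$.*

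**Proof:** A solution $x$ exists because $G$ is continuous and $C(s)$ is non-empty, compact and convex. We claim that

$$(w-x)^TG(x)>0\qquad\forall w\in C(s)\setminus\{x\}. \tag{6}$$

Otherwise $(x+w)/2$ minimizes the linear function $u\mapsto u^TG(x)$ over $C(s)$. This point is interior to both balls that define $C(s)$, so it minimizes the function over $X$. Then so does $x$, which contradicts (3).

Let $x$ and $x'$ be distinct solutions for $s$ and $s'$. Their midpoint cannot lie in both $C(s)$ and $C(s')$, since (6) would then contradict (2). If $e$ is the maximum in (4), both $\varphi_s$ and $\varphi_{s'}$ are at most $e/2-\|x-x'\|^2/4$ at the midpoint. This proves uniqueness and (4).

For the last assertion it is enough to have

$$(y^+-x^+)^T(x-x^+)\le0,\qquad\|y^+-x^+\|^2\ge\rho^+, \tag{7}$$

because then $\|x^+-x\|^2\le\|y^+-x\|^2-\rho^+=\|y^+-y\|^2$. If $\rho^+\le\operatorname{dist}^2(y^+,Y)$, then $x^+$ is the projection of $y^+$ onto $Y$, and (7) holds.

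In the remaining case $\|x^+-y^+\|^2\le\rho^+$. By (5), this is equivalent to

$$2(y-x)^T(x^+-x)\ge\|(x^+-x)-(y^+-y)\|^2.$$

If the right side vanishes, the assertion is immediate. If not, a small move from $x$ towards $x^+$ decreases the distance to $y$ and so stays in $C(y,\rho)$. Now (6) and (2) give $(x-x^+)^TG(x^+)<0$. Hence no point of the segment $(x^+,x]\subset Y$ belongs to $C(y^+,\rho^+)$. All these points have squared distance to $y^+$ greater than $\rho^+\ge\|x^+-y^+\|^2$, and (7) follows. ■

Define $S(x)=x-\kappa^{-2}F(x)$. By (A3), $S$ is Lipschitz with constant $\sqrt{1-\kappa^{-2}}\le\lambda:=1-1/(2\kappa^2)$. For $s=(y,\rho)$ and $x=J(s)$, define the *defect* and the next state by

$$d(s)=\|S(x)-y\|,\qquad T(s)=\big(S(x),\ \|S(x)-x\|^2-\|S(x)-y\|^2\big).$$

For $x\in Y$ and $t\in[0,1]$, put

$$\Gamma(x,t)=\max_{w\in Y}\,(x-w)^T[(1-t)G(x)+tF(x)].$$

This function is convex in $t$ and $2H$-Lipschitz in each argument.

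**PROPOSITION 2** *For every state $s$,*

$$d(T(s))\le\lambda\,d(s),\qquad\min_{0\le t\le1}\Gamma(J(s),t)\le\kappa^2d(s).$$

**Proof:** Let $x=J(s)$ and $x^+=J(T(s))$. Proposition 1 gives $\|x^+-x\|\le d(s)$. Therefore $d(T(s))=\|S(x^+)-S(x)\|\le\lambda d(s)$.

No $w\in Y$ satisfies both $(x-w)^TG(x)>0$ and $(x-w)^T(x-y)>0$. Indeed, a small move towards such a $w$ would stay in $C(s)$ and contradict $x=J(s)$. Since $\|F(x)-\kappa^2(x-y)\|=\kappa^2d(s)$, we obtain

$$\max_{w\in Y}\min\{(x-w)^TG(x),\,(x-w)^TF(x)\}\le\kappa^2d(s).$$

The minimax theorem gives the second assertion. ■

Thus iterating $T$ solves, at a linear rate, the inequality for *some* convex combination of $G$ and $F$. We need the combination with $t=1/2$.

## 3. Solving the Auxiliary Problems

A small residual over $C(s)$ does not imply proximity to $J(s)$. We shall remove from $X$ the points at which the values of $G$ are too uninformative, without losing any solution of (1).

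We use two standard facts [8]. First, start the central-cut ellipsoid method from the unit ball. After $O(n^2\log(2/r))$ cuts, no ball of radius $r$ in the unit ball satisfies all of them. Second, let a convex subset of the unit ball have a separation oracle and contain a ball of radius $r$. A $K$-Lipschitz convex function, given by approximate values, can then be minimized over it within $\eta$ in time polynomial in the dimension and $\log(K/(r\eta))$.

Write $g(x)=G(x)/\|G(x)\|$ when $G(x)\ne0$. Let $C\subset X$ be closed and convex, and let $0<\sigma<1$. Call $x\in C$ *$\sigma$-regular in $C$* if there is a ball $U\subset C$ of radius $\sigma$ such that

$$G(x')\ne0\ \text{ and }\ (u-x')^TG(x')\le0\qquad\forall u\in U,\ \forall x'\in C\cap B(x,\sigma).$$

The following test obtains a deep cut from evaluations near $x$, an idea found in combined relaxation methods [9] and in [6].

**PROPOSITION 3** *Given $x\in C$ and a separation oracle for $C$, a test with $O(n^2\log(2/\sigma))$ steps either correctly declares that $x$ is not $\sigma$-regular in $C$, or returns $x'\in C$ with*

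$$(x-x')^Tg(x')\ge\sigma^2/4. \tag{8}$$

*Each step draws one candidate $x'$. Given the past, this candidate is uniform in a ball of radius $\sigma^2/4$.*

**Proof:** Run the ellipsoid method. At the center $c$, draw $u$ uniformly from $B(c,\sigma/4)$ and put $x'=x+\sigma(u-x)$. If $u\notin C$, cut through $c$ with the normal that separates $u$ from $C$. If $u\in C$, evaluate $G(x')$. Declare $x$ not regular if $G(x')=0$, and return $x'$ if (8) holds. Otherwise cut through $c$ with the normal $g(x')$.

Suppose that $x$ is regular, and let $U_0$ be the ball of radius $\sigma/2$ concentric with $U$. Cuts of the first kind retain $U_0$. For a cut of the second kind, failure of (8) gives $(x'-u)^Tg(x')\le\sigma/4$. Hence, for $u_0\in U_0$,

$$(u_0-c)^Tg(x')\le-\sigma/2+\sigma/4+\sigma/4=0.$$

All cuts retain $U_0$, so the test returns a point within the stated number of steps. If it has not done so, we may declare $x$ not regular. ■

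**PROPOSITION 4** *There are numbers $\theta=H^{-O(1)}$ and $\sigma_1=H^{-O(n)}$ and a randomized procedure, polynomial in $n$ and $\log H$, which returns either a $\delta$-solution of (1) or a ball whose intersection $Y$ with $X$ has the following properties:*

*(i) $Y\cap Z=\emptyset$, and $Y$ contains a ball of radius $1/K$;*

*(ii) every $x\in Y$ with $\max_{w\in Y}(x-w)^T\Phi(x)\le\theta$ is a $\delta$-solution of (1);*

*(iii) every point of $Y$ is $\sigma_1$-regular in $X$.*

*Only property (iii) can fail, and it does so with probability at most $1/H$.*

**Proof:** Let $\theta=H^{-c}$, where the absolute constant $c$ is large enough for the estimates below. Put $\sigma=\theta/(4H^2)$ and $\tau=\sigma^2/16$. The function

$$m(x)=\max_{w\in X}\,(x-w)^TG(w)$$

is convex and $H$-Lipschitz.

If $m(x)>\theta$, then $x$ is $\sigma$-regular in $X$. To see this, take a maximizer $w$ and the ball $U=(1-H\sigma)w+B(0,\sigma)\subset X$. For $u\in U$ and $x'\in X\cap B(x,\sigma)$ we have

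$$(x'-u)^TG(u)>\theta-2H^2\sigma-H\sigma>0,$$

and the strict form of (2) applies.

*Construction.* Run the ellipsoid method. At a center $x\notin X$, use the separation oracle. At a center $x\in X$, apply Proposition 3 with $C=X$. If the test returns $x'$, cut with the normal $g(x')$. Otherwise $m(x)\le\theta$; record $x$ and cut with the normal $F(x)$. Stop when no ball of radius $\tau/H$ survives, or when $F$ vanishes at a recorded point.

Denote the recorded points by $x_j$, and set

$$Q=\{z\in X:(z-x')^Tg(x')\le2\tau\ \text{ for all returned }x'\}.$$

For $z\in Q$, the ball $B_z=(1-\tau)z+B(0,\tau/H)$ lies in $X\cap B(z,\tau)$. By (8), it survives all cuts other than those at recorded points. Therefore

$$\max_j\,(z-x_j)^TF(x_j)\ge-H\tau\ge-\theta\qquad\forall z\in Q.$$

By (2), the set $Q$ contains every $z\in Z$ together with its ball $B_z$. As with the certificates of [5], the minimax theorem and convex minimization now yield weights $a_j\ge0$, with sum one, such that $\sum_ja_j(z-x_j)^TF(x_j)\ge-2\theta$ on $Q$. Put

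$$\bar z=\sum_ja_jx_j,\qquad D(x)=\sum_ja_j\|x-x_j\|^2,$$

$$q(x)=\sum_ja_j(x-x_j)^TF(x_j)+\tfrac12D(x),\qquad Y=\{x\in X:q(x)\le-3\theta\}.$$

The Hessian of $q$ is the identity, so its non-empty sublevel sets are balls. Also $Y\cap Q=\emptyset$, and hence $Y\cap Z=\emptyset$.

Compute the gap of $\bar z$ approximately. Either it is certified to be at most $\delta$ and we return $\bar z$, or it is at least $\delta/2$ and we return the ball defining $Y$.

*Property (i).* Strong monotonicity of $F$ and $m(\bar z)\le\theta$ imply

$$q(x)+\tfrac12D(x)\le(x-\bar z)^TF(x)\le(x-\bar z)^T\Phi(x)+\theta\qquad\forall x\in X. \tag{9}$$

Let $x^*$ solve (1). The gap is $4H$-Lipschitz, so $D(x^*)\ge\|x^*-\bar z\|^2\ge\delta^2/(64H^2)$. Then (9) gives $q(x^*)\le-1/K$. Since $q$ is $(H+1)$-Lipschitz on $X$, the set $Y$ contains a copy of $X$ contracted towards $x^*$ in a ratio $1/K$. This proves (i).

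*Property (ii).* By (9), $q(\bar z)\le\theta$. Hence the segment $[\bar z,x^*]$ meets $Y$ within distance $K\theta$ of $\bar z$. For $x$ as in (ii), inequality (9) therefore gives

$$q(x)+\tfrac12D(x)\le K\theta. \tag{10}$$

Take $w\in X$ and put $h=\theta^{1/2}$. If $x+h(w-x)\in Y$, then $(x-w)^T\Phi(x)\le\theta/h\le\delta$. Otherwise $q(x+h(w-x))>-3\theta\ge q(x)$, and so

$$(x-w)^T\nabla q(x)\le h/2,\qquad q(x)\ge-Kh.$$

By (10), $D(x)\le Kh$. Since $\|\nabla q(x)-F(x)\|\le(H+1)\sqrt{D(x)}$ and $\|x-\bar z\|\le\sqrt{D(x)}$, we obtain

$$(x-w)^TF(x)\le K\theta^{1/4},\qquad m(x)\le K\theta^{1/4}.$$

Using the point $x+t(w-x)$ in the definition of $m(x)$ gives $(x-w)^TG(x)\le m(x)/t+Ht$ for $0<t\le1$. With $t=\theta^{1/8}$ we conclude that $(x-w)^T\Phi(x)\le K\theta^{1/8}\le\delta$.

*Property (iii).* Let $M$ bound the total number of candidates drawn by the tests, and put $\sigma_1=\tau^{2n}/(nMH)$. Let $V$ be the set of points that are not $\sigma_1$-regular in $X$. For $z\in V$, define

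$$W_z=\{w\in X:G(w)\ne0,\ (z-w)^Tg(w)>\tau\}.$$

By (2), we have $(u-x')^TG(x')<0$ for all $u\in\operatorname{conv}W_z$ and $x'\in X\cap B(z,\sigma_1)$. Thus $\operatorname{conv}W_z$ contains no ball of radius $\sigma_1$. The volume of a convex body is at most its inradius times its surface area, and surface area is monotone under inclusion of convex bodies. Consequently,

$$\operatorname{vol}W_z\le n\sigma_1\operatorname{vol}B(0,1).$$

Choose a $\tau$-net in $V$ with at most $(2/\tau)^n$ points, and let $W$ be the union of the corresponding sets $W_z$. Each candidate is uniform in a ball of radius $4\tau$, so it falls in $W$ with probability at most $n\sigma_1\tau^{-2n}$. With probability at least $1-1/H$, no candidate does. In that event $V\subset Q$, and so $V\cap Y=\emptyset$. ■

From now on, states are taken from the convex set

$$\Sigma=\{(y,\rho):\|y\|\le2H,\ |\rho|\le17H^2\}.$$

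**PROPOSITION 5** *Suppose that $Y$ has properties (i) and (iii). For $s\in\Sigma$ and $0<\eta<1$, a point of $Y$ within $2\eta$ of $J(s)$ can be found in time polynomial in $n$ and $\log(H/\eta)$. This takes $O(n^6\log^2(H/\eta))$ evaluations of $G$.*

**Proof:** Compute $\tilde\rho$ exceeding $\max\{\rho,\operatorname{dist}^2(y,Y)\}$ by an amount between $\eta^2/4$ and $\eta^2/2$. Put $C=C(y,\tilde\rho)$ and $p=J(y,\tilde\rho)$. By (4), $\|p-J(s)\|\le\eta$. Contracting $Y$ towards the projection of $y$ shows that $C$ contains a ball of radius $\eta^2/K$.

Let $x\in C$ with $\|x-p\|\ge\eta$, and let $U\subset X$ be the ball that (iii) provides for $x$. The midpoint $(x+p)/2$ satisfies both quadratic constraints of $C$ with slack at least $\eta^2/8$. Hence, for a suitable $h=\eta^2/K$,

$$U'=(1-h)(x+p)/2+hU\subset C.$$

Put $\sigma_2=h\sigma_1/2$ and take $x'\in C\cap B(x,\sigma_2)$. The half-space $\{u:(u-x')^TG(x')\le0\}$ contains $U$ and $x'$, and it contains $p$ by (2). It therefore contains $U'+(1-h)(x'-x)/2$, which includes the ball of radius $\sigma_2$ concentric with $U'$. So $x$ is $\sigma_2$-regular in $C$.

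Now run the ellipsoid method. At centers outside $C$, use separation. At a center $x\in C$, apply Proposition 3 with $\sigma_2$. If $x$ is declared not regular, output it; we have just shown that $\|x-p\|<\eta$. If the test returns $x'$, cut with the normal $g(x')$.

By (2) and (8), all these cuts retain $C\cap B(p,\sigma_2^2/4)$, which contains a ball of radius $\sigma_2^2\eta^2/K$. The method thus stops within $O(n^3\log(H/\eta))$ steps, and each test obeys the same bound. ■

## 4. Solving the Penalized Problem

We can now prove the main result.

**THEOREM** *Under assumptions (A1)–(A3), with exact evaluations of $G$ and $F$, a randomized algorithm finds a $\delta$-solution of (1) with probability at least $1-1/H$. The number of oracle calls and real arithmetic operations is polynomial in $n$, $\kappa$ and $\log H$. The mapping $G$ is evaluated $O(n^6\kappa^4\log^5(nH))$ times.*

**Proof:** Apply Proposition 4. We may suppose that it produces a set $Y$ with properties (i)–(iii). Put $\beta=\theta/8$. By (ii), it is enough to find $x\in Y$ with $\Gamma(x,1/2)\le4\beta$.

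*Approximate orbits.* By (4), the mappings $J$, $T$ and $d$ are Hölder continuous on $\Sigma$, with exponent $1/2$ and constant $K$. The image $T(\Sigma)$ lies in $\Sigma$, at distance at least $1$ from its boundary. Fix a small $\eta>0$ and an integer $N$. An *orbit from level $k$* is a sequence $s_k,\dots,s_N$ in $\Sigma$ with $\|s_{j+1}-T(s_j)\|\le\eta$. Proposition 5 allows us to compute an orbit from any state.

Suppose that two orbits satisfy $\|s_k-s_k'\|\le\eta$. Then every state of the segment $[s_{k+1},s'_{k+1}]$ is within $K\eta^{1/2}$ of $T(s_k)$. By Proposition 2, each such state $s$ satisfies

$$d(s)\le\lambda d(s_k)+\omega,\qquad\omega=K\eta^{1/4}. \tag{11}$$

This applies in particular along a single orbit. The numbers $d_k=4H\lambda^k+2\kappa^2\omega$ satisfy $d_{k+1}=\lambda d_k+\omega$, and $d\le d_0$ on $\Sigma$. Choose a sufficiently small $\eta=H^{-O(1)}$ and $N=O(\kappa^2\log H)$ so that $\kappa^2d_N\le\beta$.

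Say that an orbit has *type G* if $\Gamma(J(s_N),t)\le2\beta$ for some $t\le1/2$, and *type F* if this holds for some $t\ge1/2$. If $d(s_k)\le d_k$, then (11) and Proposition 2 give $\min_t\Gamma(J(s_N),t)\le\beta$. Approximate minimization in $t$ therefore assigns a valid type to the orbit.

*Initial orbits.* Let $x_G=J(0,1)$, which solves the inequality for $G$ over $Y$. Let $x_F$ solve the inequality for $F$ over $Y$. It is the fixed point of the contraction $x\mapsto J(S(x),0)$, that is, of $S$ followed by projection onto $Y$. Both points can therefore be computed to any accuracy $H^{-O(1)}$. They satisfy $\Gamma(x_G,0)=\Gamma(x_F,1)=0$.

For $x=x_G$ or $x=x_F$, the state $s=(S(x),\|S(x)-x\|^2)$ satisfies $J(s)=x$ and $T(s)=s$. Sufficiently accurate approximations of these two states give constant orbits from level $0$, one of each type.

*Bisection.* At level $k$ we keep an orbit of type G and an orbit of type F, starting at $s_k$ and $s_k'$. We maintain the condition that $d\le d_k$ on the segment $[s_k,s_k']$. It holds for $k=0$.

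Compute an orbit from level $k$ starting at the midpoint of this segment. Find its type, and substitute it for the stored orbit of that type. After $O(\log H)$ repetitions, $\|s_k-s_k'\|\le\eta$. Then delete the first state of each orbit. By (11), the condition holds at level $k+1$.

On reaching level $N$, we have $\|s_N-s_N'\|\le K\eta^{1/2}$. The points $x=J(s_N)$ and $x'=J(s_N')$ are thus within $K\eta^{1/4}$ of each other. For some $t\le1/2\le t'$ it follows that

$$\Gamma(x,t)\le2\beta,\qquad\Gamma(x,t')\le2\beta+K\eta^{1/4}\le3\beta.$$

Convexity in $t$ gives $\Gamma(x,1/2)\le3\beta$. We output an approximation of $x$ supplied by Proposition 5, for which the value is at most $4\beta$.

The algorithm approximates $J$ at $O(N^2\log H)=O(\kappa^4\log^3H)$ states. Together with Propositions 4 and 5, this gives the stated bounds. ■

**COROLLARY** *Assume (A1) and (A2), and let $F$ be merely monotone. In the same model, a $\delta$-solution of (1) can be found with probability at least $1-1/H$ in time polynomial in $n$ and $H$.*

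**Proof:** Replace $F(x)$ by $F(x)+\nu x$, where $\nu=\delta/(4\varepsilon H^2)$. This changes the gap by at most $\delta/2$, and the new condition number is $H^{O(1)}$. Apply the theorem with accuracy $\delta/2$. ■

**Remark.** By (2), a $\delta$-solution satisfies $(x-z)^TF(x)\le\delta/\varepsilon$ for all $z\in Z$. Under (A3), such points therefore converge to the solution of the two-level problem when $\varepsilon\to0$ and $\delta/\varepsilon\to0$. The choice $F(x)=x-a$ has $\kappa=1$ and covers the Tikhonov and proximal subproblems. We do not know whether $\kappa$ can be replaced by $\log\kappa$ in the theorem, or whether randomization can be avoided.

## 5. Examples

First, let $X=[-2,2]$, $\varepsilon=1$, $F(x)=x-3$ and $G(x)=3-x+(x^3-x)/7$. The function $G$ is positive, hence pseudo-monotone. Problem (1) has the three solutions $-1,0,1$. A Minty solution would have to satisfy both $x\le-1/2$ and $x\ge1/2$, as the choices $w=-1/2$ and $w=1/2$ show.

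Second, consider two pseudo-monotone terms, as would arise with three levels. Let $f$ map $X=[-1,1]^2$ into itself. The mappings $G_i(x)=(2-f_i(x))e_i$, $i=1,2$, are pseudo-monotone. With $F(x)=x-(2,2)$ we have $G_1(x)+G_2(x)+F(x)=x-f(x)$, so a $\delta$-solution satisfies $\|x-f(x)\|^2\le\delta$. This is the general planar fixed point problem. For Lipschitz $f$, deterministic methods need a number of evaluations exponential in the number of digits [10].

Finally, recall that $G$ is *quasi-monotone* if $(x-w)^TG(w)>0$ implies $(x-w)^TG(x)\ge0$. The theorem fails for this slightly larger class, already with $n=2$ and $\kappa=1$.

**PROPOSITION 6** *Let $X=[-\frac12,\frac12]\times[0,1]$, $F(u,v)=(u,1+v)$ and $\varepsilon=1$, and let $N\ge8$ be an integer. Consider any randomized algorithm making at most $N/8-1$ evaluations of $G$. There is a quasi-monotone $G$, bounded by $5$ and $O(N^4)$-Lipschitz, for which it finds an $N^{-16}$-solution with probability at most $2/N^2$.*

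**Proof:** Put $h=N^{-4}$. Let $\xi_0=0$, and let $\xi_1,\dots,\xi_N$ be independent and uniform in $[0,1/(2N)]$. Let $\gamma$ be the piecewise linear function with $\gamma(j/N)=\xi_j$. Define

$$G_0(u,v)=(u-\gamma(v),-1),\qquad c(v)=\gamma(v)\frac{1+v}{2+v},$$

$$a(u,v)=3(1-v)\max\{0,\,1-|u-c(v)|/h\},\qquad G=aG_0.$$

The mapping $G_0$ is pseudo-monotone. Indeed, let $b,b'\in[-1,1]$ be the values of $u-\gamma(v)$ at two points, and let $(\Delta u,\Delta v)$ be the increment from the first to the second. A violation of (2) means that $b'\Delta u<\Delta v\le b\Delta u$. Then $|\Delta v|\le|\Delta u|$, and

$$0>(b'-b)\Delta u\ge(\Delta u)^2-|\Delta v||\Delta u|\ge0,$$

which is impossible. Since $a\ge0$, the mapping $G$ is quasi-monotone. It clearly has the stated bounds.

Next we show that every $h^4$-solution $(u,v)$ has $v>1/4$ and $a(u,v)>0$. With $u_a=a\gamma(v)/(1+a)$, the components of $\Phi$ are $\Phi_1=(1+a)(u-u_a)$ and $\Phi_2=1+v-a$. The test points $(u_a,v)$, $(u,0)$ and $(u,1)$ give

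$$|u-u_a|\le h^2,\qquad v\Phi_2\le h^4,\qquad-(1-v)\Phi_2\le h^4. \tag{12}$$

Suppose that $v\le1/4$. If $v\le h^2$, then $u_a$ and $c(v)$ both lie in $[0,h^2]$. If $v>h^2$, then (12) gives $|a-1-v|\le h^2$, whence $|u_a-c(v)|\le h^2$. In both cases $|u-c(v)|\le2h^2$. Thus $a\ge2$ and $\Phi_2\le-3/4$, which contradicts (12). So $v>1/4$, and (12) then forces $a>0$.

Fix the algorithm's random choices, and count its output as a last query. Simulate it as follows: answer the $k$th query by zero if $v>2k/N$, and truthfully otherwise. The $k$th simulated query depends only on $\xi_1,\dots,\xi_{2k-2}$. If it has $v>2k/N$, the conditional density of $c(v)$ is at most $8N$. Hence $a(u,v)>0$ with probability at most $16Nh$.

There are at most $N/8$ queries. So, outside an event of probability at most $2/N^2$, the simulation agrees with the true run and its output has $v\le1/4$ or $a=0$. Averaging over the algorithm's choices yields the required $G$. ■

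**Remark.** For every $\zeta>0$, the mapping $(a+\zeta)G_0$ is pseudo-monotone and within $2\zeta$ of $G$. The same lower bound, with the accuracy halved, therefore holds for pseudo-monotone mappings whose values are subject to an adversarial absolute error of any prescribed positive size. The exact evaluations in the theorem cannot be replaced by evaluations of that kind.

## References

1. Kalashnikov V.V., Kalashnikova N.I., "Solving two-level variational inequality," Journal of Global Optimization, 8 (1996), pp. 289–294.
2. Tam N.N., Yao J.C., Yen N.D., "Solution methods for pseudomonotone variational inequalities," Journal of Optimization Theory and Applications, 138 (2008), pp. 253–273.
3. Dinh B.V., Muu L.D., "On penalty and gap function methods for bilevel equilibrium problems," Journal of Applied Mathematics (2011), Article 646452.
4. Dinh B.V., Hung P.G., Muu L.D., "Bilevel optimization as a regularization approach to pseudomonotone equilibrium problems," Numerical Functional Analysis and Optimization, 35 (2014), pp. 539–563.
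5. Nemirovski A., Onn S., Rothblum U.G., "Accuracy certificates for computational problems with convex structure," Mathematics of Operations Research, 35 (2010), pp. 52–78.
6. Anagnostides I., Farina G., Sandholm T., Zhang B.H., "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv:2504.03432, 2025.
7. Battelino P.M., Grebogi C., Ott E., Yorke J.A., Yorke E.D., "Multiple coexisting attractors, basin boundaries and basic sets," Physica D, 32 (1988), pp. 296–305.
8. Grötschel M., Lovász L., Schrijver A., "Geometric Algorithms and Combinatorial Optimization," Springer, Berlin, 1988.
9. Konnov I.V., "Combined Relaxation Methods for Variational Inequalities," Springer, Berlin, 2001.
10. Hirsch M.D., Papadimitriou C.H., Vavasis S.A., "Exponential lower bounds for finding Brouwer fixed points," Journal of Complexity, 5 (1989), pp. 379–416.
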